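# How much distillation helps: a minimax perspective on retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher that supplies the Bayes class-probabilities gives its student a lower-variance objective than one-hot labels do. How many samples does this save? We answer this question for top-$k$ retrieval over $L$ labels with a $d$-dimensional linear student, which may be arbitrarily misspecified. If no class-probability exceeds $1/s$, then $N$ Bayes-labelled samples have the same minimax excess risk as $sN$ one-hot samples, up to logarithmic factors. The optimal student minimises the distilled risk and then deletes a small random fraction of the labels. Without this last step, almost the entire gain can be lost. For log-loss, we show that a linear softmax student needs $\Omega(L)$ Bayes-labelled samples on problems where capping its output probabilities makes $O(\log^2 L)$ suffice.

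## 1 Introduction

In distillation, a student is trained on the probabilities that a teacher assigns to all labels (Hinton et al., 2015). Menon et al. (2020) explained its success through the *Bayes teacher*, which reveals the true class-probabilities at each training instance. They showed that this teacher reduces the variance of the empirical risk of every fixed predictor, and applied the same viewpoint to multiclass retrieval.

Their comparison leaves one quantity unexamined. The generalisation bounds for the distilled and one-hot students involve two variances, but also two *covering numbers*, and only the variances are compared. In retrieval, it is the covering number that carries the dependence on the very large number of labels. We therefore ask: how many one-hot samples does one Bayes-labelled sample replace?

The answer is governed by the number $s$ of plausible labels per instance. A one-hot sample names one of these, whereas the teacher reports on all of them, so one might hope to save a factor $s$. The difficulty is that labels cannot be learned separately: whether one is retrieved depends on the scores of all the others, and a student can overfit through this interaction. Our contributions are:

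(i) We determine the minimax excess top-$k$ risk with and without a Bayes teacher, up to logarithmic factors. The saving is a factor $s$ at every list length and sample size (§3).

(ii) We attain the optimal rate by applying *label dropout* to any minimiser of the distilled risk. Without dropout, some minimisers save only a polylogarithmic factor when $s\le\sqrt k$ (§3.3, Appendix A).

(iii) We show that under log-loss no training procedure secures a comparable saving for a linear softmax student, while a *capped* softmax obtains a sample complexity proportional to $L/s$ (§4).

## 2 Background and notation

We write $a\lesssim b$ when $a\le Cb$ for a universal constant $C$. Learning rules are assumed measurable.

### 2.1 Multiclass retrieval

Let $\mathbb P$ be a distribution on $\mathcal X\times[L]$, where $\mathcal X=[-1,1]^d$ and $d\ge2$. A scorer $f\colon\mathcal X\to\mathbb R^L$ ranks the labels by decreasing score, with ties broken by index. For real $t$, let $\mathrm{top}_t(f(x))$ be the set of labels of rank at most $t$. The retrieval risk is
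$$R(f)=\mathbb P\big(y\notin\mathrm{top}_k(f(x))\big).$$
The student class $\mathcal F$ consists of all affine scorers $f_y(x)=\langle w_y,x\rangle+b_y$.

Write $p^*_y(x)=\mathbb P(y\mid x)$. Let $\mathcal P_s$ be the family of distributions with $p^*_y(x)\le1/s$ for all $x$ and $y$. Nothing else is assumed about $p^*$, and $\mathcal P_1$ contains every distribution. For example, suppose each instance has at least $s$ relevant labels and $y$ is drawn uniformly from them. Then $\mathbb P\in\mathcal P_s$, and $1-R(f)$ is the recall at $k$.

Throughout §3, $k$ and $s$ are positive integers with $L\ge4\max\{k,s\}$, and
$$v=\min\{k,s\},\qquad \alpha=v/s,\qquad \Lambda=30\log(NL),$$
where $N$ is the sample size. Under $\mathcal P_s$, no list of $k$ labels has probability above $\alpha$.

### 2.2 Distillation from a Bayes teacher

A one-hot learner sees $N$ independent pairs $(x_n,y_n)$. A Bayes-distilled learner sees $(x_n,p^*(x_n))$ instead. In each case the minimax excess risk is
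$$\inf_{\hat f}\ \sup_{\mathbb P\in\mathcal P_s}\Big(\mathbb E R(\hat f)-\inf_{f\in\mathcal F}R(f)\Big),$$
where the learner may be randomised and may return any scorer. We denote the two values by $\mathcal E^{\rm hot}_N$ and $\mathcal E^{\rm Bayes}_N$.

Let $\hat{\mathbb E}$ denote the sample average. We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1) in the following form. Suppose a class of binary functions realises at most $\Pi$ patterns on any $2N$ points. Then with probability at least $1-\beta$, every member $h$ satisfies
$$|\mathbb Eh-\hat{\mathbb E}h|\lesssim\sqrt{\min\{\mathbb Eh,\hat{\mathbb E}h\}\,\frac{\log(8\Pi/\beta)}N}+\frac{\log(8\Pi/\beta)}N.\tag{1}$$
We also use the fact that $n$ linear forms on $\mathbb R^P$ realise at most $(2n+1)^P$ sign vectors in $\{-,0,+\}^n$. Hence $m$ affine scores can be ranked on $2N$ given instances in at most
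$$(2NL^2+1)^{m(d+1)}\tag{2}$$
ways.

### 2.3 Existing measures of the gain

The variance-based view of Menon et al. (2020) has been extended to imperfect teachers (Dao et al., 2021) and to stochastic gradient descent (Morad et al., 2026; Xie et al., 2026). When a linear student can represent the teacher exactly, about $d$ soft labels identify it (Phuong and Lampert, 2019). This mechanism is unavailable under misspecification.

The closest minimax result is that of Zhao and Zhu (2023). They estimate an unrestricted table $p^*$ over a finite set $\mathcal X$, and obtain total variation rates $\sqrt{|\mathcal X|L/N}$ from one-hot labels and $|\mathcal X|/N$ from soft labels. Their student memorises the teacher on the instances it has seen. Ours must generalise to new instances without being able to represent the teacher.

For general problems, the combination of (1) and (2) gives bounds that grow as $\sqrt L$, as do norm-based multiclass bounds (Lei et al., 2019). Some restriction such as $\mathcal P_s$ is needed to improve on this. Deterministic labels make the teacher redundant, and they can be as hard as noisy labels (Ben-David and Urner, 2014; see also Ben-David et al., 2026). Our lower bound borrows from Ben-David and Urner the device of simulating noise by a random labelling of a large domain.

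## 3 Pricing the Bayes teacher

Our main result says that both minimax risks follow a single curve, which the distilled student traverses $s$ times faster.

**Proposition 1.** *Let $\varphi(n)=\min\{\alpha,\sqrt{\alpha dL/n}\}$. For every $N\ge1$,*
$$\tfrac1{64}\,\varphi(N)\le\mathcal E^{\rm hot}_N\lesssim\sqrt{\log(NL)}\;\varphi(N),$$
$$\tfrac1{64}\,\varphi(sN)\le\mathcal E^{\rm Bayes}_N\lesssim\log(2k)\log(NL)\;\varphi(sN).$$
*Both upper bounds are attained by learners that return a member of $\mathcal F$.*

Most of the work lies in the last upper bound, which rests on two observations:

(i) a minimiser of the distilled risk leaves little teacher mass just below rank $k$, since otherwise deleting labels at random would improve it;

(ii) top-$k$ selection can be carried out by a tournament, in which the rounds that depend on many labels discard only labels just below rank $k$.

To cover imperfect teachers as well, fix any $q\colon\mathcal X\to[0,1/s]^L$ with $\sum_yq_y(x)\le1$, independent of the sample. The Bayes teacher is $q=p^*$. Define
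$$Q_f(x,t)=\sum_{y\in\mathrm{top}_t(f(x))}q_y(x),\qquad G_f(t)=\mathbb E\,Q_f(x,t),\qquad\hat G_f(t)=\hat{\mathbb E}\,Q_f(x,t).$$
Note that $Q_f(x,ak)\le a\alpha$ for $a\ge1$. Minimising the distilled top-$k$ risk is the same as maximising $\hat G_f(k)$. Let $\hat f$ be any maximiser over $\mathcal F$.

### 3.1 Making room: label dropout

Given $f\in\mathcal F$ and $\rho\in[0,1]$, drop each label independently with probability $\rho$. Replace the score of each dropped label by a constant lying below all the original scores on $\mathcal X$. The resulting random scorer $f^\rho$ belongs to $\mathcal F$. We write $\mathbb E_\rho$ for the expectation over this operation.

**Lemma 2.** *(a) For all $f$ and $x$, we have $\mathbb E_\rho Q_{f^\rho}(x,k)\ge(1-\rho)Q_f(x,k)$. If $\rho k\ge\Lambda$, then also*
$$\mathbb E_\rho Q_{f^\rho}(x,k)\ge(1-2\rho)\,Q_f\big(x,(1+\rho/2)k\big).$$
*(b) For $\Lambda/k\le\delta\le4$,*
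$$\hat G_{\hat f}\big((1+\delta)k\big)-\hat G_{\hat f}(k)\le20\alpha\delta.$$

*Proof of Lemma 2.* A surviving label moves up by the number of dropped labels ahead of it, which gives the first claim. A label with rank in $(k,(1+\rho/2)k]$ enters the top $k$ if it survives and at least $\rho k/2$ of the original top $k$ are dropped. By Chernoff's bound, the latter event fails with probability at most $e^{-\rho k/8}\le e^{-\Lambda/8}\le1/k\le\rho$. This proves (a).

For (b), first let $\delta\le1/2$ and take $\rho=2\delta$. Every realisation of $\hat f^\rho$ lies in $\mathcal F$, so optimality of $\hat f$ and (a) give
$$\hat G_{\hat f}(k)\ge(1-4\delta)\,\hat G_{\hat f}\big((1+\delta)k\big).$$
For $\delta>1/2$ this inequality is trivial. To finish, use $\hat G_{\hat f}((1+\delta)k)\le5\alpha$. ∎

Part (b) plays the role of a margin condition. It requires no further assumption on the distribution, because the student class is closed under dropout.

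### 3.2 Retrieval as a tournament

An order statistic can be located approximately from a random subsample, as in the selection algorithm of Floyd and Rivest (1975). We apply this idea to the labels at several scales. For $j\ge0$, put
$$\mu_j=k/16^j,\qquad\delta_j=\sqrt{\Lambda/\mu_j},$$
so that $\delta_{j+1}=4\delta_j$. Let $J$ be the least $j\ge0$ with $\delta_j>1/4$. Then $\mu_J<16\Lambda$ and $16^J\le k$. If $J\ge1$, every $j\le J$ has $\delta_j\le1$ and $\delta_j\mu_j=\Lambda/\delta_j\ge\Lambda$. Set $\kappa_0=k$, and for $j\ge1$ set
$$\kappa_j=\lfloor(1+2\delta_j)\mu_j\rfloor,\qquad t_j=(1+\delta_j)k.$$

Consider the complete 16-ary tree of depth $J$, whose root has depth $0$. An *assignment* places each label at a leaf, and a node *owns* the labels placed below it. Given $f$, $x$ and an assignment, the tournament runs from the leaves upwards:

- A leaf receives the labels it owns.
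- Any other node receives the labels kept by its children.
- A node at depth $j$ keeps the $\kappa_j$ best-ranked labels it receives, or all of them if there are fewer, and discards the rest.

Let $A_j(x)$ be the set of labels kept at depth $j$. Call $x$ *regular* if $A_0(x)=\mathrm{top}_k(f(x))$ and
$$\mathrm{top}_{t_j}(f(x))\subseteq A_j(x)\subseteq\mathrm{top}_{t_{j+1}}(f(x))\qquad(1\le j\le J).\tag{3}$$

**Lemma 3.** *Fix $f$ and $x$. If the labels are assigned to leaves independently and uniformly, then $x$ is regular with probability at least $1-(NL)^{-2}$.*

*Proof of Lemma 3.* The case $J=0$ is immediate. Otherwise, we require two things of each node at depth $j\ge1$.

First, it should own at most $\kappa_j$ of the top $t_j$ labels. This count is binomial with mean at most $(1+\delta_j)\mu_j\le2\mu_j$.

Second, if $t_{j+1}<L$, it should own at least $\kappa_j$ of the top $t_{j+1}$ labels. This count is binomial with mean at most $5\mu_j$ and at least $(1+4\delta_j)\mu_j-1\ge(1+3\delta_j)\mu_j$.

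Either failure requires a deviation of at least $\delta_j\mu_j$ from the mean. By the Bernstein and Chernoff bounds, each has probability at most $e^{-\delta_j^2\mu_j/10}=(NL)^{-3}$. There are at most $2k$ nodes, so all the requirements hold except with probability $4k(NL)^{-3}\le(NL)^{-2}$.

Assume they hold, and argue upwards from the leaves. A node at depth $j$ receives every top-$t_{j+1}$ label that it owns, either because it is a leaf or by (3) at depth $j+1$. By the first requirement, it keeps all its top-$t_j$ labels. By the second, it keeps nothing outside the top $t_{j+1}$; this is automatic if $t_{j+1}\ge L$. Thus (3) holds at depth $j$. Finally, the root receives the top $k$ labels and keeps exactly these. ∎

Let $K_j(x)=\sum_{y\in A_j(x)}q_y(x)$ be the mass kept at depth $j$. For $j<J$, let $D_j=K_{j+1}-K_j$ be the mass discarded there. Put
$$\varepsilon=\Lambda\sqrt{\frac{dL}{vN}},\qquad\text{so that}\qquad\frac{\Lambda^2dL}{sN}=\alpha\varepsilon^2.$$

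**Lemma 4.** *With probability at least $1-1/(NL)$ over the sample, simultaneously for all $f\in\mathcal F$, all assignments and all $j<J$,*
$$|\mathbb EK_J-\hat{\mathbb E}K_J|\lesssim\alpha(\varepsilon+\varepsilon^2),\qquad
|\mathbb ED_j-\hat{\mathbb E}D_j|\lesssim\sqrt{\hat{\mathbb E}D_j\cdot\frac{\alpha\varepsilon^2}{\delta_j}}+\frac{\alpha\varepsilon^2}{\delta_j}.$$

*Proof of Lemma 4.* For $m\in[L]$, let $\mathcal H_m$ contain the functions of $x$ that give the $q$-mass kept, or discarded, by one node owning exactly $m$ labels. Here the scorer, assignment and node all vary. On $2N$ instances, such a function is determined by:

- its depth, and whether it counts kept or discarded mass (at most $L$ choices);
- the $m$ labels and their leaves (at most $L^{2m}$ choices);
- the rankings of those $m$ labels, which are counted in (2).

Each function has at most $2N+1$ level sets $\{h>t\}$ on these instances. The level sets of $\mathcal H_m$ therefore satisfy $\log\Pi\lesssim md\Lambda$.

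Apply (1) to these level sets with $\beta=1/(NL^2)$, and take a union bound over $m$. If $h\in\mathcal H_m$ takes values in $[0,u]$, then integration over $t\in[0,u]$ and Cauchy–Schwarz give
$$|\mathbb Eh-\hat{\mathbb E}h|\lesssim\sqrt{\hat{\mathbb E}h\cdot\frac{umd\Lambda}N}+\frac{umd\Lambda}N.$$
The values of $m$ at a given depth sum to $L$. If $H$ is the sum of one such function per node at that depth, another application of Cauchy–Schwarz gives
$$|\mathbb EH-\hat{\mathbb E}H|\lesssim\sqrt{\hat{\mathbb E}H\cdot\frac{udL\Lambda}N}+\frac{udL\Lambda}N.\tag{4}$$

A leaf keeps at most $3\mu_J\le48\Lambda$ labels. So (4) applies to $K_J$ with $u=48\Lambda/s$. Moreover $|A_J|\le3k$, which gives $K_J\le3\alpha$. This proves the first bound.

A node at depth $j<J$ receives at most $16\kappa_{j+1}\le(1+8\delta_j)\mu_j$ labels. Since $\kappa_j\ge\mu_j$, it discards at most $8\delta_j\mu_j=8\Lambda/\delta_j$ of them. So (4) applies to $D_j$ with $u=8\Lambda/(\delta_js)$, which proves the second bound. ∎

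### 3.3 An optimal distilled student

Lemma 4 deteriorates near the root, where $\delta_j$ is small. Lemma 2(b) cancels this deterioration in the square-root term. Applying dropout after training lets us skip the depths at which the remaining term is too large.

**Proposition 5.** *Let $\tilde f=\hat f^\rho$ with $\rho=\min\{1,32\varepsilon\}$. For every distribution $\mathbb P$,*
$$\mathbb ER(\tilde f)-\inf_{f\in\mathcal F}R(f)\le C\log(2k)\log(NL)\sqrt{\frac{\alpha dL}{sN}}+\mathbb E\|q(x)-p^*(x)\|_1.$$

*Proof of Proposition 5.* For every $f$,
$$R(\tilde f)-R(f)\le G_f(k)-G_{\tilde f}(k)+\mathbb E\|q(x)-p^*(x)\|_1.$$
Also $G_f(k)\le\mathbb E\,\hat G_{\hat f}(k)$ for $f\in\mathcal F$, and $J+1\lesssim\log(2k)$. It therefore suffices to prove
$$\mathbb E\big[\hat G_{\hat f}(k)-G_{\tilde f}(k)\big]\lesssim(J+1)\alpha\varepsilon.\tag{5}$$
The quantity in brackets is at most $\alpha$, so we may assume $\varepsilon\le1/64$. Since $1/(NL)\le\varepsilon$, we may also fix a sample on which Lemma 4 holds.

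Average Lemma 3 over both the population and the sample. This yields an assignment for which the instances irregular for $\hat f$ have mass at most $\eta=2(NL)^{-2}\le\alpha\varepsilon$ under each measure. The assignment depends on the sample, which is permitted because Lemma 4 covers all assignments.

Let $i$ be the least $j\ge0$ with $\delta_j\ge\varepsilon$. Then $i\le J$ and
$$K_i=K_J-\sum_{j=i}^{J-1}D_j.$$
Consider $i\le j<J$. At a regular instance, every label discarded at depth $j$ has rank in $(k,t_{j+2}]$, where $t_{j+2}=(1+16\delta_j)k$. Since $\Lambda/k\le16\delta_j\le4$, Lemma 2(b) gives
$$\hat{\mathbb E}D_j\le320\alpha\delta_j+\eta\le321\alpha\delta_j.$$
As $\delta_j\ge\varepsilon$, Lemma 4 now gives $|\mathbb ED_j-\hat{\mathbb E}D_j|\lesssim\alpha\varepsilon$. The same bound holds for $K_J$. At regular instances $A_i$ contains the top $k$ labels, so
$$\mathbb EK_i\ge\hat{\mathbb E}K_i-C(J+1)\alpha\varepsilon\ge\hat G_{\hat f}(k)-\eta-C(J+1)\alpha\varepsilon.\tag{6}$$

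It remains to compare $K_i$ with $\tilde f$. If $i=0$, then $\mathbb EK_i\le G_{\hat f}(k)+\eta$. If $i\ge1$, then $\delta_{i+1}=16\delta_{i-1}<\rho/2$, and (3) gives
$$\mathbb EK_i\le G_{\hat f}\big((1+\rho/2)k\big)+\eta.$$
In this second case we also have $\rho k\ge\delta_0k=\Lambda/\delta_0\ge\Lambda$. In both cases, Lemma 2(a) yields
$$\mathbb E_\rho G_{\tilde f}(k)\ge\mathbb EK_i-\eta-4\rho\alpha.$$
Together with (6), this proves (5). ∎

### 3.4 No learner does better

One construction supplies both lower bounds. For the Bayes teacher it ties the labels into groups of size about $v$, so that each soft label reveals only a group.

**Proposition 6.** *We have $\mathcal E^{\rm hot}_N\ge\varphi(N)/64$ and $\mathcal E^{\rm Bayes}_N\ge\varphi(sN)/64$.*

*Proof of Proposition 6.* Put $(g,\theta)=(1,\alpha)$ in the one-hot case and $(g,\theta)=(v,1)$ in the Bayes case. Let
$$\gamma=\tfrac1{16}\min\Big\{1,\sqrt{dL/(\theta gN)}\Big\}.$$
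In each case the claimed bound equals $\alpha\gamma/4$.

*The scorers.* Form $M=\lfloor L/(4k)\rfloor\ge L/(8k)$ disjoint teams of $2k$ labels. At least $L/2\ge2s$ *background* labels remain. Write $k=\sum_jn_j$ with $g\le n_j<2g$, and split team $a\in[M]$ into groups $\Gamma_{a,j,\zeta}$ of size $n_j$, where $\zeta=\pm1$. For $i\in[d-1]$, define the site $z_{a,i}=(a/M,e_i)\in\mathcal X$.

Draw independent uniform signs $\sigma_{a,i,j}$. Let $f^\sigma\in\mathcal F$ give the background labels score $-2$, and the labels of $\Gamma_{a,j,\zeta}$ score
$$3(2aMx_1-a^2)+\zeta\sum_i\sigma_{a,i,j}\,x_{i+1}.$$
At $z_{a,i}$, the first term for team $a'$ equals $3a^2-3(a-a')^2$. The top $k$ labels there are thus $\bigcup_j\Gamma_{a,j,\sigma_{a,i,j}}$, with a strict gap in score. The same holds on a neighbourhood of the site, for all $\sigma$.

*The distributions.* At site $z_{a,i}$, consider a random group $\Gamma$ that equals $\Gamma_{a,j,\zeta}$ with probability $\frac{n_j}{2k}(1+\gamma\zeta\sigma_{a,i,j})$. Let $p^\Gamma$ spread mass $\alpha$ uniformly on $\Gamma$ and mass $1-\alpha$ uniformly on the background.

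The mean $\bar p$ of $p^\Gamma$ gives each $y\in\Gamma_{a,j,\zeta}$ probability $\frac\alpha{2k}(1+\gamma\tau_y)$, where $\tau_y=\zeta\sigma_{a,i,j}$. It gives every label outside team $a$ probability at most $\frac\alpha{2k}$. All entries of $\bar p$ are at most $1/s$, and so are those of $p^\Gamma$ when $g=v$.

In the one-hot case, let $x$ be uniform on the sites and let $p^*=\bar p$. In the Bayes case, replace each site by $U$ distinct points in its neighbourhood, and let $x$ be uniform on all these points. Draw one group independently for each point, and set $p^*=p^\Gamma$ there. Every realisation lies in $\mathcal P_s$.

The Bayes experiment can be coupled with one in which each training instance, and the test instance, receives a fresh group. The two agree unless an instance repeats, which has probability at most $(N+1)^2/U$. Letting $U\to\infty$, we may work with fresh groups. In both cases, the test label then has law $\bar p$ given $\sigma$, the sample and the test instance.

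*The bound.* Flipping one sign changes the law of an observation only on an event of probability
$$\frac{\theta n_j}{kM(d-1)}\le\frac{32\theta g}{dL}.$$
On that event it exchanges the probabilities $(1\pm\gamma)/2$, at a KL cost of at most $4\gamma^2$. The two sample laws thus have KL divergence at most $128N\theta g\gamma^2/(dL)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $T$ be the learner's list at a test instance belonging to site $z_{a,i}$. The distance bound gives $\mathbb E[\tau_y\mathbf 1\{y\in T\}]\le1/4$ for each of the $2k$ labels in team $a$. Hence
$$\mathbb E\sum_{y\in T}\bar p_y\le\frac\alpha{2k}\Big(k+\frac{\gamma k}2\Big)=\frac\alpha2+\frac{\alpha\gamma}4.$$
The scorer $f^\sigma$ attains $\alpha/2+\alpha\gamma/2$. The average excess risk is therefore at least $\alpha\gamma/4$. ∎

*Proof of Proposition 1.* Propositions 5 and 6, together with the trivial bound $\alpha$, give everything except the one-hot upper bound. For this, apply (1) and (2) to the indicators $\mathbf 1\{y\in\mathrm{top}_k(f(x))\}$, whose means are at most $\alpha$. With probability at least $1-1/(NL)$, the empirical risk minimiser has excess risk
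$$\lesssim\sqrt{\alpha dL\Lambda/N}+dL\Lambda/N.$$
Its excess risk never exceeds $\alpha$, so its expectation is $\lesssim\sqrt\Lambda\,\varphi(N)$. ∎

### 3.5 Discussion and implications

▷ *The gain is distinct from variance reduction.* Suppose $p^*(x)$ is uniform on $s\le k$ labels, which the best scorer retrieves either entirely or not at all. The distilled and one-hot losses of that scorer then coincide, and their variance can be $1/4$. Proposition 5 still gives the rate $\sqrt{dL/(sN)}$, up to logarithms. When $k$ and $s$ are proportional to $L$, the sample complexity is only polylogarithmic in $L$, although the student has $(d+1)L$ parameters.

▷ *Confident or imperfect teachers.* Given any teacher $p^{\rm t}$ trained on separate data, take $q_y=\min\{p^{\rm t}_y,1/s\}$. Proposition 5 then holds for arbitrary $\mathbb P$, and $s$ trades estimation error against the bias $\mathbb E\|q-p^*\|_1$.

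▷ *Is dropout needed?* The tournament appears only in the analysis, but dropout is part of the algorithm. Appendix A gives a problem on which some distilled risk minimiser fails until $N$ is nearly $L$. With dropout, every minimiser succeeds at $N=\sqrt L\,\mathrm{polylog}\,L$.

▷ *Scope.* Proposition 1 compares worst cases over $\mathcal P_s$, and an individual distribution may gain more or less. We make no claim that the top-$k$ risk can be minimised efficiently.

## 4 Distillation under log-loss

Menon et al. (2020) observed that distillation smooths the positive labels in the softmax cross-entropy but leaves its normaliser untouched. We show that the normaliser can prevent the saving found in §3.

In this section, instances lie in the Euclidean unit ball. Let $\mathcal F_B$ consist of the maps $x\mapsto Wx$ whose rows have norm at most $B$. For a probability predictor $\pi$, write
$$R_{\log}(\pi)=\mathbb E[-\log\pi_y(x)],\qquad R^*_B=\inf_{f\in\mathcal F_B}R_{\log}(\mathrm{softmax}\circ f).$$

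### 4.1 A softmax student needs $\Omega(L)$ samples

**Proposition 7.** *There is a universal $c>0$ with the following property. Let $L$ be a sufficiently large multiple of $4$, and put $r=\lceil64\log L\rceil$, $d=r+2$ and $B=3r$. Suppose a learner sees $N\le L/4$ Bayes-labelled samples and returns an affine scorer $f$. Then for some $\mathbb P\in\mathcal P_{L/4}$,*
$$\mathbb ER_{\log}(\mathrm{softmax}\circ f)\ge R^*_B+c.$$
*Moreover, $R^*_B\le R_{\log}(p^*)+L^{-8}$ for this distribution.*

*Proof of Proposition 7.* We use instances of norm at most $2$ and weights of norm at most $3r/2$. Rescaling by a factor of two gives the stated normalisation.

*The construction.* Call the first $M=L/2$ labels *signal* labels and the rest *background* labels. Choose $c_1,\dots,c_M\in\{\pm1\}^r$ with pairwise inner products at most $r/4$. Random signs do this with positive probability, since each pair fails with probability at most $e^{-r/32}\le L^{-2}$.

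In the basis $e_0,\dots,e_{r+1}$, put $u_y=r^{-1/2}\sum_{i=1}^rc_{y,i}e_i$. For independent uniform signs $\sigma_y$, let
$$w_y=r\big(-\tfrac34e_0+u_y-\tfrac38\sigma_ye_{r+1}\big),\qquad z_y=e_0+u_y.$$
Let $W$ have these rows for the signal labels and zero rows for the background.

With probability $1/2$, the instance is uniform on the $M$ *traps* $z_y+\sigma_ye_{r+1}$. There $p^*$ is uniform on the background. Every signal logit of $W$ at a trap is at most $-r/8$, so $\mathrm{KL}(p^*\,\|\,\mathrm{softmax}(Wx))\le e^{-r/8}\le L^{-8}$.

Otherwise the instance is an *anchor*, drawn from the law $\nu$ with
$$\nu(0)=\tfrac12,\qquad\nu\big(\tfrac4{3r}e_0\big)=\tfrac14,\qquad\nu\big(e_i/\sqrt r\big)=\tfrac1{4r}\quad(i\in[r]).$$
At anchors, set $p^*(x)=\mathrm{softmax}(Wx)$. The logits there lie in $[-1,1]$ and do not depend on $\sigma$. As half of them vanish, $1/(6L)\le p^*_y\le4/L$. Hence $\mathbb P\in\mathcal P_{L/4}$, and the last assertion of the proposition holds.

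*Fitting the anchors forces large logits.* Let $\pi=\mathrm{softmax}\circ f$. For anchors $a$, define
$$\xi_y(a)=\log\frac{\pi_y(a)}{p^*_y(a)},\qquad E_y=\sum_a\nu(a)|\xi_y(a)|,\qquad\bar E=\frac1L\sum_yE_y.$$
Each $z_y$ is an affine combination of the anchors, with coefficient $3r/4$ on $\frac4{3r}e_0$ and $c_{y,i}$ on $e_i/\sqrt r$. Every anchor $a$, including the origin, has coefficient at most $4r\nu(a)$ in absolute value.

For signal $y$ and background $y'$, the affine function $f_y-f_{y'}-\langle w_y,\cdot\rangle$ equals $\xi_y-\xi_{y'}$ at the anchors. Since $\langle w_y,z_y\rangle=r/4$,
$$f_y(z_y)-f_{y'}(z_y)\ge r/4-4r(E_y+E_{y'}).\tag{7}$$

*Large logits are costly at unseen traps.* Let $\bar f$ be the mean background score. At the trap $x$ of label $y$,
$$\mathrm{KL}(p^*(x)\,\|\,\pi(x))\ge f_y(x)-\bar f(x)-\log M.$$
Condition on the sample and on $f$. At least $M/2$ traps are unseen, and their signs remain uniform. Averaging over such a sign replaces $x$ by $z_y$ on the right. By (7) and $r/4-\log M\ge r/5$, the expected divergence, averaged over all traps, is at least $r/10-8r\bar E$. If $\bar E\le1/160$, this is at least $r/20$.

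Now suppose $\bar E>1/160$, and let $\chi(t)=e^{-t}-1+t$. By Jensen's inequality, the mean divergence at the anchors is
$$\sum_a\nu(a)\sum_yp^*_y(a)\big(e^{\xi_y(a)}-1-\xi_y(a)\big)\ge\tfrac16\chi(\bar E)\ge\tfrac16\chi(1/160).$$
In either case, the conditional expectation of $R_{\log}(\pi)-R_{\log}(p^*)$ is at least a positive constant. Subtracting $L^{-8}$ and choosing the worst $\sigma$ completes the proof. ∎

### 4.2 Capping restores the saving

The student above fails by placing most of its mass on one label, which $p^*$ never does. This suggests imposing the bound $1/s$ on the student too. With $H$ denoting entropy and $\Delta_L$ the simplex, let
$$\Phi_s(z)=\max\big\{\langle\pi,z\rangle+H(\pi):\ \pi\in\Delta_L,\ \max_y\pi_y\le1/s\big\}.$$
The maximiser is $\pi^s(z)=\nabla\Phi_s(z)$. Its entries are $\min\{1/s,e^{z_y-\lambda}\}$ for a normalising constant $\lambda$.

This is the constrained softmax of Martins and Kreutzer (2017), and the same capping is used in online learning (Warmuth and Kuzmin, 2008). We train with the convex loss
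$$\ell_s(p,z)=\Phi_s(z)-\langle p,z\rangle,$$
which is the associated Fenchel–Young loss (Blondel et al., 2020) up to a term free of $z$.

**Proposition 8.** *Let $\mathbb P\in\mathcal P_s$. Run one pass of stochastic gradient descent on $\ell_s(p^*(x_n),Wx_n)$, starting at $W=0$ with step size $B\sqrt{Ls/(2N)}$. The averaged iterate $\bar W$ satisfies*
$$\mathbb ER_{\log}\big(x\mapsto\pi^s(\bar Wx)\big)\le R^*_B+B\sqrt{\frac{2L}{sN}}.$$

*Proof of Proposition 8.* Write $p=p^*(x)$ and $\pi=\pi^s(z)$. Since $p$ is feasible in the definition of $\Phi_s$, first-order optimality gives $\langle z-\log\pi,\,p-\pi\rangle\le0$. Also $\Phi_s(z)\le\Phi_1(z)=\log\sum_ye^{z_y}$. Together these give
$$-\langle p,\log\pi^s(z)\rangle\le\ell_s(p,z)\le-\langle p,\log\mathrm{softmax}(z)\rangle.\tag{8}$$
The gradient in $W$ is $(\pi-p)x^\top$. Its squared Frobenius norm is at most $\|\pi\|_2^2+\|p\|_2^2\le2/s$. Every comparator in $\mathcal F_B$ has Frobenius norm at most $B\sqrt L$.

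For a convex objective, averaged stochastic gradient descent with this step size has expected suboptimality at most the product of the two norm bounds divided by $\sqrt N$ (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8). Combining this with (8) proves the claim. ∎

### 4.3 Discussion and implications

Consider the setting of Proposition 7, with a small constant target for the excess log-loss. The argument of Proposition 8 with $s=1$ applies to one-hot labels, and shows that $O(L\log^2L)$ of them suffice for a softmax student. Even with a Bayes teacher, that student needs $\Omega(L)$ samples. A capped student with the same teacher needs only $O(\log^2L)$.

Proposition 7 restricts only the form of the final predictor. It therefore covers temperature scaling, and the double-distillation objective of Menon et al. (2020), whenever the resulting linear softmax is evaluated by log-loss. Improper prediction is known to improve the dependence on the weight norm in logistic regression (Foster et al., 2018). Here it improves the dependence on the number of labels exponentially.

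## 5 Conclusion

When every class-probability is at most $1/s$, a Bayes teacher multiplies the effective sample size of linear top-$k$ retrieval by $s$, up to logarithms. Obtaining such a saving requires control of the interaction between labels, which dropout provides for retrieval and capping provides for log-loss. It remains open to remove the logarithmic factors, and to find the minimax rate when the ambiguity of $p^*(x)$ is controlled only on average.

## A Distilled risk minimisation without dropout

Proposition 5 applies to every minimiser of the distilled risk. We show that it becomes false if the dropout step is omitted.

**Proposition 9.** *There is a universal $c>0$ with the following property. Let $k$ be sufficiently large, and let $L=4k$, $s\le\sqrt k$ and $d=\lceil16\log L\rceil$. There is a $\mathbb P\in\mathcal P_s$ with $\inf_{\mathcal F}R=0$ such that every sample of size $N\le cL/\log^{3/2}L$ admits a minimiser $\hat f\in\mathcal F$ of the Bayes-distilled risk with $R(\hat f)\ge1/2$.*

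*Proof of Proposition 9.* Let $n=\lfloor c_0k/\log^{3/2}k\rfloor$, where $c_0$ is a small constant. Choose unit vectors $z_1,\dots,z_n\in\mathbb R^d$ with $|\langle z_i,z_j\rangle|\le1/2$ for $i\ne j$. Normalised random sign vectors have this property with positive probability. Let $x$ be uniform on these vectors, and let $p^*(x)$ be uniform on the labels $1,\dots,s$. A constant scorer has zero risk.

For standard Gaussian $w$, let $h(w)=(\mathrm{sign}\langle w,z_i\rangle)_{i\le n}$ and $\Sigma=\mathbb E[hh^\top]$. Then
$$\Sigma_{ij}=\tfrac2\pi\arcsin\langle z_i,z_j\rangle=\sum_{t\text{ odd}}a_t\langle z_i,z_j\rangle^t,\qquad a_t\gtrsim t^{-3/2}.$$
Every matrix $(\langle z_i,z_j\rangle^t)_{ij}$ is positive semidefinite. For $t\ge\log_2(2n)$, diagonal dominance shows that its least eigenvalue is at least $1/2$. Hence $\Sigma\succeq\lambda I$ with $\lambda\gtrsim1/\sqrt{\log k}$.

Take any sample with $N\le n/2$. Put $\sigma_i=-1$ if $z_i$ was seen, and $\sigma_i=1$ otherwise. The function $\psi(w)=\sigma^\top\Sigma^{-1}h(w)$ satisfies
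$$\mathbb E[\psi h]=\sigma,\qquad Z:=\mathbb E|\psi|\le\sqrt{\sigma^\top\Sigma^{-1}\sigma}\le\sqrt{n/\lambda}.$$
Draw $w$ with density $|\psi|/Z$ relative to the Gaussian, and multiply it by $\mathrm{sign}\,\psi(w)$. The resulting vector has $\mathbb Eh=\sigma/Z$.

Among $2k$ independent such vectors, the number having positive inner product with $z_i$ has mean $k+k\sigma_i/Z$. By Hoeffding's inequality, with probability at least $1/2$ all $n$ counts lie within $\tau=\sqrt{k\log(4n)}$ of their means. For small enough $c_0$, we have $k/Z\ge2\tau\ge\tau+s$. So some choice of $2k$ vectors has count at most $k-s$ at every seen point and at least $k$ at every unseen point, with no inner product equal to zero.

Use these vectors as the weights of labels $s+1,\dots,s+2k$, with zero bias. Give labels $1,\dots,s$ the constant score $0$, and all remaining labels the score $-1$. This scorer retrieves all of $1,\dots,s$ at each seen point, so its distilled risk is zero. It retrieves none of them at any unseen point, so its risk is at least $1/2$. ∎
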